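# Piecewise analyticity of Sobolev proximal points and of regular state constrained extremals for analytic data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Moreau-Yosida regularization, in the $H^1$ metric, of the integral along paths of a finite convex function with finitely many analytic pieces. We prove, with no constraint qualification, that the proximal point of a continuous piecewise analytic path is piecewise analytic. This follows from a theorem on $C^{1,1}$ solutions of analytic second-order differential inclusions along which the potential is semiconvex. The same theorem excludes the accumulation of junction points in two classical problems with analytic data and any finite number of state constraints. The first is the calculus of variations with a positive definite velocity Hessian, for Lipschitz minimizers satisfying the Mangasarian-Fromovitz condition. It includes shortest paths among obstacles. The second is optimal control with linearly independent first-order constraints, for extremals with continuous control that satisfy the strengthened Legendre condition.

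**Key words.** Moreau-Yosida regularization – piecewise analytic functions – state constraints – junction points – geodesics with obstacles

## 1. Introduction

Let $f$ be a finite convex function on $\Re^n$ that is piecewise analytic, meaning that for every $x$
$$f(x)\in\{f_j(x):j\in J\},\tag{1}$$
where $J$ is finite and each $f_j$ is real analytic. Put $J(x)=\{j:f_j(x)=f(x)\}$.

We write $\|\cdot\|$ for the Euclidean norm and use dots for derivatives in $t$. Given symmetric positive definite matrices $M_0$ and $M_1$, equip $H^1([0,1];\Re^n)$ with the inner product
$$\langle x,y\rangle_M=\int_0^1(x^TM_0y+\dot x^TM_1\dot y)\,dt .$$
The Moreau-Yosida regularization of the integral of $f$ is
$$F(u)=\min_{x\in H^1}\Big\{\int_0^1f(x(t))\,dt+\frac12\|x-u\|_M^2\Big\}.\tag{2}$$
The unique minimizer $p=p(u)$ is the proximal point of $u$. By standard convex analysis, $F'(u)\delta=\langle u-p,\delta\rangle_M=\int_0^1G(u)\cdot\delta\,dt$, where almost everywhere
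$$G(u)=M_0(u-p)-M_1\frac{d^2}{dt^2}(u-p)\in\partial f(p)\subseteq\operatorname{conv}\{\nabla f_j(p):j\in J(p)\}.\tag{3}$$
The last inclusion is formula (5) of [11].

Mifflin, Qi and Sun [11] studied the corresponding inclusion in $\Re^n$, where the metric is a matrix and the pieces are $C^2$. Under a qualification that preserves affine independence of the active gradients, they described the proximal point locally by finitely many smooth systems of equations. Such a description is what Newton-type methods require. In (3) the metric is a differential operator, and a more basic question comes first. Does even one proximal point consist of finitely many smooth arcs, or can its active pieces change infinitely often?

This question has a long history for state constraints, which enter the optimality conditions just as the kinks of $f$ do. For first-order constraints, the standard regularity conclusion is Lipschitz continuity of the optimal control [9,10]. Finiteness of the set of junction points is usually assumed, for example in the analysis of shooting methods in [5]. For third-order constraints it can fail [13]. Shortest paths around a $C^\infty$ obstacle can also have infinitely many junctions [2]. Albrecht and Berg [1] excluded this for one analytic obstacle in Euclidean space, and Yang [17] considered one or two obstacles in $\Re^3$.

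The finiteness theorems in [12,14,15] concern continuous piecewise analytic vector fields and systems that reduce to them. The inclusion (3) is not of this kind. Ballard [4] obtained one-sided analyticity for mechanical systems with independent unilateral constraints, by constructing an analytic solution and proving uniqueness. The constraint force there has the opposite sign, and here uniqueness fails. Indeed, $\ddot x\in\partial|x|$ with zero initial data has the solutions $\pm\frac12\max(t-\tau,0)^2$ for all $\tau\ge0$.

We treat these problems together through the system
$$A(t,x,\dot x,z)\ddot x-h(t,x,\dot x,z)\in\operatorname{conv}\{\nabla f_j(t,x):f_j(t,x)=\varphi(t)\},\qquad\dot z=q(t,x,\dot x,z).\tag{4}$$
Here the data $A,h,q,f_j$ are analytic, $A$ is symmetric positive definite, and $\nabla$ is the gradient in $x$. Theorem 1 states that if $x$ is $C^{1,1}$ and $\varphi$ is semiconvex, then $x$, $z$ and $\varphi$ are piecewise analytic. No independence, rank or strict complementarity condition is imposed. It follows that $p(u)$ and $G(u)$ are piecewise analytic in $t$ whenever $u$ is continuous and piecewise analytic.

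In Section 4 we deduce that there are finitely many junctions for any finite number of analytic state constraints. For Lipschitz minimizers of regular analytic variational problems we need the Mangasarian-Fromovitz condition. Under that condition, the theorem of [1] extends to any number of obstacles and to every analytic Riemannian metric. For analytic optimal control problems we need independent first-order constraints, a continuous control and the strengthened Legendre condition. To our knowledge these results are new.

The proof shows that $x$ has a one-sided Taylor series, that the series converges, and that its sum is $x$. The first step uses a monotone energy of the type introduced by Weiss [16]. It is applied after subtracting Taylor polynomials, an idea used for the obstacle problem by Figalli and Serra [7]. The second step combines the Briot-Bouquet theorem [6] with a formal version of the reduction to independent gradients in [11]. The main new point is that semiconvexity of $\varphi$ controls the acceleration at every order of the expansion, however the active gradients degenerate.

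## 2. Semiconvexity and power series

**Definition 1.** *A function on a compact interval is piecewise analytic if the interval can be divided into finitely many subintervals with the following property. In the interior of each, the function agrees with one that is analytic on a neighbourhood of the closed subinterval.*

If $x$ is continuous and piecewise analytic and $g$ is analytic, then the zero set of $g(t,x(t))$ is a finite union of points and intervals. Thus active sets change only finitely often along $x$.

**Definition 2.** *A continuous function $\varphi$ on an interval is semiconvex if $\varphi(t)+Ct^2$ is convex for some $C$.*

On open intervals, local semiconvexity is preserved by adding locally $C^{1,1}$ functions, by multiplying by smooth positive functions, and by smooth changes of variable. We use two further standard facts.

* **(S1)** The distributional second derivative of a locally semiconvex function is at least its pointwise second derivative, which exists almost everywhere.
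* **(S2)** If two locally semiconvex functions agree on a measurable set, then their first and second derivatives agree almost everywhere on that set.

**Definition 3.** *A solution of (4) on a compact interval is a triple $x\in C^{1,1}$, $z\in C^1$, $\varphi\in C^0$ that satisfies (4) almost everywhere. The data are required to be analytic, with $A$ symmetric positive definite, on a neighbourhood of the compact curve $(t,x,\dot x,z)$. The variable $z$ may be absent.*

Let $\mathcal O$ and $\hat{\mathcal O}$ be the rings of convergent and of formal real power series in $t$. Let $\operatorname{ord}$ denote the order at $t=0$. Elements of $t^{-N}\mathcal O$ are called meromorphic.

Let $R$ be either ring. By the Smith normal form, a matrix of rank $l$ with entries in $t^{-N}R$ can be written as
$$U\Lambda V,\qquad\Lambda=\operatorname{diag}(t^{m_1},\dots,t^{m_l}),\quad m_i\in\mathbb Z.\tag{5}$$
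Here $U$ has $l$ columns, $V$ has $l$ rows, their entries lie in $R$, and $U(0)$ and $V(0)$ have rank $l$.

We call finitely many vectors $b_j$ over $R$ *balanced* if $\sum\mu_jb_j=0$ and $\sum\mu_j=1$ for some $\mu_j\in R$.

**Lemma 1.** *(a) Let $B$ be a meromorphic matrix. The orthogonal projector $\Pi(t)$ onto the range of $B(t)$, for small $t>0$, has entries in $\mathcal O$. Moreover $\Pi=YB^T$ for a meromorphic matrix $Y$.*

*(b) Suppose that the vectors $b_j$ over $R$ are not balanced. Then there is $N$ such that any vectors $\tilde b_j$ over $\mathcal O$ with $\operatorname{ord}(\tilde b_j-b_j)\ge N$ satisfy*
$$\operatorname{dist}(0,\operatorname{conv}\{\tilde b_j(t)\})\ge t^N\quad\text{for all small }t>0 .$$

*Proof.* (a) Write $B$ as in (5). Then $\Pi=U(U^TU)^{-1}U^T$ and $U^T=\Lambda^{-1}(VV^T)^{-1}VB^T$.

(b) Diagonalize the linear system for $\mu$ by invertible row and column operations. As it is unsolvable, in one resulting equation the right side has smaller order than all coefficients. So there are a vector $u$ and a scalar $u_0$ over $R$ with
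$$\operatorname{ord}u_0<\operatorname{ord}(u\cdot b_j+u_0)\quad\text{for all }j.$$
Put $N=1+\operatorname{ord}u_0$ and truncate $u$ and $u_0$ modulo $t^N$. Then $u\cdot b=-u_0+O(t^N)$ uniformly for $b\in\operatorname{conv}\{\tilde b_j(t)\}$. Hence $\|b\|\ge ct^{N-1}$ for some $c>0$. □

The next lemma is a form of the Briot-Bouquet theorem.

**Lemma 2.** *Let $\hat X$ be a formal power series solution of $\dot X=\Xi(t,X)$. Suppose that $\Xi=\Xi_1/d$, where $\Xi_1$ and the scalar $d$ are analytic near $(0,\hat X(0))$ and $d(t,\hat X)\ne0$ in $\hat{\mathcal O}$. Suppose also that $tS^{-1}\Xi_X(t,\hat X)S$ has no pole, for some $S=\operatorname{diag}(t^{e_i})$ with $e_i\in\{0,1\}$. Then $\hat X$ converges.*

*Proof.* Let $m=\operatorname{ord}d(t,\hat X)$, and let $X_N$ be the Taylor polynomial of $\hat X$ of degree $N+1$, with $N>3m+2$. The function $t^m\Xi(t,X_N+t^{m+1}\eta)$ is analytic in $(t,\eta)$ near the origin. Expand it to first order in $\eta$ and put $\eta=t^{N-m-1}S\xi$. The equation for $X=X_N+t^NS\xi$ becomes
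$$t\dot\xi+N\xi=\theta(t)+\big[tS^{-1}\Xi_X(t,X_N)S-\operatorname{diag}(e_i)\big]\xi+t^{N-3m-2}\Theta_1(t,\xi),\tag{6}$$
with $\theta$ meromorphic and $\Theta_1$ analytic.

For large $N$ the bracket is analytic, and its value $B_0$ at $t=0$ does not depend on $N$. Equation (6) has a formal solution $\hat\xi$ with $\hat\xi(0)=0$, so $\theta$ is analytic and $\theta(0)=0$. Thus the right side $\Theta$ of (6) is analytic, with $\Theta(0,0)=0$ and $\Theta_\xi(0,0)=B_0$.

Take $N>2\|B_0\|+2$. The map
$$\xi\mapsto\int_0^1\tau^{N-1}\Theta(\tau t,\xi(\tau t))\,d\tau$$
is a contraction of a small ball in the space of bounded holomorphic functions on a small disc that vanish at $0$. Its fixed point solves (6). The matrices $(N+i)I-B_0$, $i\ge1$, are invertible, so (6) has only one formal solution vanishing at $0$. Hence $\hat\xi$ converges. □

## 3. The piecewise analyticity of solutions

Fix a solution of (4) with $\varphi$ semiconvex. We study it to the right of $t=0$. After a linear change of $x$, we may assume that $A(0,x(0),\dot x(0),z(0))=I$. All estimates are for small $t>0$, and those involving derivatives are understood almost everywhere. Constants may depend on the solution and on the objects $P$ and $k$ below.

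Let
$$K(t)=\{j:f_j(t,x(t))=\varphi(t)\},\qquad T_K=\{t>0:K(t)=K\}.$$
By continuity, $K(t)$ is never empty. At times where (4) holds, choose weights $\alpha_j\ge0$, $j\in K(t)$, with sum one and $A\ddot x-h=\sum\alpha_j\nabla f_j$. They need not be measurable in $t$.

Let $P\in\mathcal O^n$ satisfy $P(0)=x(0)$ and $\dot P(0)=\dot x(0)$. Let $Z$ be the analytic solution of $\dot Z=q(t,P,\dot P,Z)$ with $Z(0)=z(0)$. Define
$$r=x-P,\quad\rho(t)=\max_{[0,t]}\|\dot r\|,\quad A_P=A(t,P,\dot P,Z),\quad c_P=h(t,P,\dot P,Z)-A_P\ddot P .$$
For $a\in\mathcal O$, define
$$\psi=\varphi+c_P\cdot r-a,\qquad a_j=f_j(t,P)-a,\qquad b_j=\nabla f_j(t,P)+c_P .$$
The function $\psi$ is semiconvex. Gronwall's inequality gives $\|r\|+\|z-Z\|=O(t\rho)$. Since $\ddot x$ is bounded, we obtain
$$A_P\ddot r=\sum\alpha_jb_j+O(\rho),\qquad A_P=I+O(t),\tag{7}$$
$$\psi=a_j+b_j\cdot r+R_j(t,r)\quad\text{for }j\in K(t),\tag{8}$$
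where $R_j$ is analytic and $R_j=O(\|r\|^2)$.

For an integer $k\ge2$, we say that $P$ *fits to order $k$* if $\rho=O(t^{k-1})$ and, for some $a\in\mathcal O$, $\psi=O(t^{2k-2})$.

The polynomial $P_2=x(0)+t\dot x(0)$ fits to order 2. Indeed, the functions $f_j(t,x(t))$ are $C^{1,1}$, so the continuous function $(\varphi(t)-\varphi(0))/t$ is within $O(t)$ of a finite set. It therefore stays within $O(t)$ of one point of that set.

**Lemma 3.** *Suppose that $P$ fits to order $k$. Then $P+y_0t^k$ fits to order $k+1$ for some $y_0\in\Re^n$. Moreover, there are $K\subseteq J$ and times $t_\nu\to0$ in $T_K$ such that*
$$\operatorname{dist}(0,\operatorname{conv}\{b_j(t_\nu):j\in K\})=O(t_\nu^{k-2}).$$

*Proof.* We use the variable $s=\log t$, denote derivatives in $s$ by primes, and regard $T_K$ also as a set of values of $s$. Put
$$y=t^{-k}r,\qquad w=t^{2-2k}\psi,\qquad\gamma=2k-1,\qquad\kappa=k(k-1),\qquad D=1+\|y''\| .$$
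Then $y$, $y'$ and $w$ are bounded, and $\ddot r=t^{k-2}(y''+\gamma y'+\kappa y)$.

Let $\bar a_j=t^{2-2k}a_j$ and $\bar b_j=t^{2-k}b_j$. These may have poles. Call a function of $(t,y)$ *regular* if it is analytic near $\{0\}\times\Re^n$. Relations (7) and (8) become
$$\beta:=\sum\alpha_j\bar b_j=y''+\gamma y'+\kappa y+O(tD),\tag{9}$$
$$\ell_j:=\bar a_j+\bar b_j\cdot y=w-t^2S_j(t,y)\quad\text{for }j\in K(t),\tag{10}$$
with $S_j$ regular.

*Step 1. Two differential relations.* Fix $K$. Let $\Pi(t)$ be the orthogonal projector onto the orthogonal complement of
$$L(t)=\{(v_0,v,(\bar a_jv_0+\bar b_j\cdot v)_{j\in K}):v_0\in\Re,\ v\in\Re^n\}.$$
By Lemma 1(a), $\Pi$ is analytic at $t=0$, so $\Pi'$ and $\Pi''$ are $O(t)$. The vector $\xi=(1,y,(\ell_j)_{j\in K})$ lies in $L(t)$ for all small $t$. Hence
$$\Pi\xi'=-\Pi'\xi,\qquad\Pi\xi''=-\Pi''\xi-2\Pi'\xi' .$$

On $T_K$ the vector $\omega=(-\sum\alpha_j\bar a_j,\,-\beta,\,\alpha)$ lies in $L(t)^\perp$. There $\xi$ is bounded by (10). Also $\omega=O(D)$, because $\sum\alpha_j\bar a_j=\sum\alpha_j\ell_j-\beta\cdot y$. By (10) and (S2), on $T_K$ we have $\ell_j'=w'+O(t^2)$ and $\ell_j''=w''+O(t^2D)$.

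Multiplying the first identity by $\omega$ gives $w'=\beta\cdot y'+O(tD)$. In particular $\xi'=O(D)$ on $T_K$. The second identity then gives $w''=\beta\cdot y''+O(tD^2)$.

Let $W=w-\frac\kappa2\|y\|^2$, which is bounded and locally semiconvex. Using (9), we get
$$W'=(y''+\gamma y')\cdot y'+O(tD),\tag{11}$$
$$W''=(y''+\gamma y')\cdot y''-\kappa\|y'\|^2+O(tD^2)\ \ge\ \tfrac12\|y''\|^2-C\|y'\|^2-Ct .\tag{12}$$

*Step 2. The energy.* Let $I(s)=[s-1,s+1]$. By (S1), the inequality in (12) holds for distributions. Testing it with a translate of a fixed cutoff function gives, for every constant $c$,
$$\int_{I(s)}\|y''\|^2\le C\int_{s-2}^{s+2}\big(|W-c|+\|y'\|^2+t\big).\tag{13}$$
The left side is therefore bounded, and so $\int_{-\infty}^stD=O(t)$.

By (11), the bounded function $E=W-\frac12\|y'\|^2$ satisfies $E'=\gamma\|y'\|^2+O(tD)$. Thus $\|y'\|^2$ is integrable near $-\infty$, the function $E$ has a limit $W_0$ there, and
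$$W-W_0=\tfrac12\|y'\|^2+\gamma\int_{-\infty}^s\|y'\|^2+O(t).\tag{14}$$

Let $\eta(s)=t+\int_{-\infty}^s\|y'\|^2$. This function is increasing and tends to zero at $-\infty$. Apply (13) with $c=W_0$, then the Sobolev inequality on $I(s)$, then (14). The result is
$$\int_{I(s)}\|y''\|^2+\|y'(s)\|^2+|W(s)-W_0|\le C\eta(s+2).\tag{15}$$

*Step 3. Convergence of $y$.* Call $K$ *slow* if there are points $s_\nu\to-\infty$ in $T_K$ at which (4) holds and $y''(s_\nu)\to0$. Call a time slow if its active set is slow, and *fast* otherwise.

There is $\delta>0$ such that $\|y''\|\ge\delta$ at almost all fast times near $-\infty$. By (15), the slow times therefore have positive measure in $I(s)$ for all sufficiently negative $s$. In particular a slow set exists, and (9) gives the last assertion of the lemma.

Let $K$ be slow. Passing to a subsequence, assume that $y(s_\nu)\to y_K$ and $\omega(s_\nu)\to\bar\omega$. Then $\beta(s_\nu)\to\kappa y_K$ by (9) and (15). Also $\Pi(0)\bar\omega=\bar\omega$, and the last $|K|$ entries of $\bar\omega$ have sum one.

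Divide $\Pi(t)\bar\omega$ by the sum of its last $|K|$ entries. This yields an analytic vector $(-\bar a_K,-\bar b_K,\mu)$ in $L(t)^\perp$, so that
$$\sum\mu_j=1,\qquad\bar a_K=\sum\mu_j\bar a_j,\qquad\bar b_K=\sum\mu_j\bar b_j,\qquad\bar b_K(0)=\kappa y_K .$$
By (10), $w=\bar a_K+\bar b_K\cdot y+t^2\sum\mu_jS_j$ on $T_K$. Hence
$$W=W_0-\frac\kappa2\|y-y_K\|^2+t\,\Theta_K(t,y)\quad\text{on }T_K,\tag{16}$$
with $\Theta_K$ regular. The constant is identified as $W_0$ by taking the limit along $s_\nu$.

By (14) and (16), $\eta\le Ct$ at slow times. Since $\eta$ is increasing and $[s,s+2]$ contains slow times, $\eta=O(t)$ at all times. Now (15) reads
$$\int_{I(s)}\|y''\|^2+\|y'\|^2+|W-W_0|=O(t).\tag{17}$$
Thus $y$ has a limit $y_0$, and $y_K=y_0$ for every slow $K$.

*Step 4. The rate of convergence.* Put $e=y''+\gamma y'+\kappa(y-y_0)$. We claim that $e=O(t)$ at slow times.

Let $K$ be slow. Factor the matrix with rows $(\bar b_j-\bar b_K)^T$, $j\in K$, as in (5), and let $v_i(t)^T$ be the rows of $V$. Let $\mathcal V$ be the span of the vectors $v_i(0)$ with $m_i\le0$.

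By (10) and the formula for $w$ in Step 3, on $T_K$ the vector $U\Lambda Vy$ equals a meromorphic function of $t$ plus $t^2$ times a regular function. Multiplication by $\Lambda^{-1}(U^TU)^{-1}U^T$ gives
$$v_i(t)\cdot y=d_i(t)+t^{2-m_i}\tilde S_i(t,y)\quad\text{on }T_K,$$
with $d_i$ meromorphic and $\tilde S_i$ regular.

If $m_i\le0$, taking the limit along $s_\nu$ shows that $d_i$ is analytic and $d_i(0)=v_i(0)\cdot y_0$. So on $T_K$ the function $v_i(0)\cdot(y-y_0)$ equals $t$ times a regular function. Differentiating twice by (S2), we find that the projection of $e$ onto $\mathcal V$ is $O(tD)$.

On the other hand,
$$\beta-\bar b_K=\sum_it^{m_i}(U^T\alpha)_i\,v_i(t).$$
The terms with $m_i>0$ are $O(t)$. The other coefficients are $O(D)$, because $\beta=O(D)$ and $V(0)$ has full rank. Hence $\beta-\bar b_K$ is within $O(tD)$ of $\mathcal V$. By (9), so is $e$. It follows that $e=O(tD)$. Since $D\le C+\|e\|$, the claim is proved.

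At fast times $\|e\|\le C\|y''\|^2$, because $\|y''\|\ge\delta$. With (17) and the claim, this gives $\int_{I(s)}\|e\|=O(t)$. The function $r^+=r-y_0t^k$ satisfies $\ddot r^+=t^{k-2}e$ and $r^+(0)=\dot r^+(0)=0$. Integration yields
$$\dot r^+=O(t^k),\qquad r^+=O(t^{k+1}).\tag{18}$$
Consequently $y-y_0$ and $y'$ are $O(t)$ at all times, and $y''=O(t)$ at slow times.

*Step 5. The expansion of $\psi$.* The function $\Psi=(W-W_0)/t$ is locally semiconvex, and it is bounded by (17). At fast times, (11), (12), (17) and $y'=O(t)$ give
$$t\Psi''=W''-2W'+W-W_0\ge\tfrac12\|y''\|^2-CtD\ge0 .$$
At slow times, (16), (S2) and Step 4 show that $\Psi'$ and $\Psi''$ are $O(t)$.

By (S1), $\Psi+Ct$ is therefore convex in $s$ for some $C$. It is bounded near $-\infty$, so its derivative is nonnegative and nondecreasing. This derivative is $O(t)$ at almost all slow times, and hence at all times. So $\Psi=W_1+O(t)$ for a constant $W_1$.

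Thus $W=W_0+W_1t+O(t^2)$, which means that
$$\psi=\big(W_0+\tfrac\kappa2\|y_0\|^2+W_1t\big)t^{2k-2}+\kappa t^{k-2}y_0\cdot r^++O(t^{2k}).$$
For $P^+=P+y_0t^k$ we have $c_{P^+}-c_P=-\kappa t^{k-2}y_0+O(t^{k-1})$. By (18),
$$\varphi+c_{P^+}\cdot r^+=\psi+a-t^kc_P\cdot y_0+(c_{P^+}-c_P)\cdot r^+$$
is an element of $\mathcal O$ plus $O(t^{2k})$. Together with (18), this shows that $P^+$ fits to order $k+1$. □

Starting from $P_2$, Lemma 3 produces polynomials $P_k$ that are the partial sums of a formal series $\hat x$. The corresponding functions $Z$ converge coefficientwise to a formal solution $\hat z$ of the second equation in (4).

**Lemma 4.** *The series $\hat x$ converges.*

*Proof.* One set $K$ occurs in Lemma 3 for infinitely many $k$. Since $T_K$ accumulates at $0$ and $x-P_k=O(t^k)$, the series $f_j(t,\hat x)$, $j\in K$, coincide.

The vectors $b_j$ belonging to $P_k$ agree, to an order that tends to infinity with $k$, with formal vectors $\hat b_j$. The family $\hat b_j$, $j\in K$, is balanced over $\hat{\mathcal O}$. Otherwise Lemma 1(b) would contradict the last assertion of Lemma 3 for large $k$.

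Fix $i\in K$. Among the vectors $\nabla(f_j-f_i)(t,\hat x)$, $j\in K$, choose a minimal subset that generates the same $\hat{\mathcal O}$-module. This subset is linearly independent, since a relation could be divided by its coefficient of least order. Let $g$ be the vector of the corresponding differences $f_j-f_i$. For some formal power series $\hat\lambda$, the triple $(\hat x,\hat z,\hat\lambda)$ solves
$$A\ddot x-g_x^T\lambda=h+\nabla f_i,\qquad g(t,x)=0,\qquad\dot z=q .\tag{19}$$
If $g$ is vacuous, this is an analytic differential equation and we are done.

Otherwise write $g_x(t,\hat x)=U\Lambda V$ as in (5). Here $U$ is square. If $\tilde U$ is a sufficiently long Taylor polynomial of $U^{-1}$, then $\tilde UU\Lambda=\Lambda(I+O(t))$. Replace $g$ by $\tilde Ug$ and adjust $\hat\lambda$ and $V$. We may then assume that $g_x(t,\hat x)=\Lambda V$, with $V(0)$ of full rank.

Differentiate the constraint in (19) twice and write $v=\dot x$:
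$$g_x\ddot x+g_{tt}+2g_{tx}v+g_{xx}[v,v]=0 .$$
With the first equation in (19), this is a linear system for $(\ddot x,\lambda)$. Its determinant is nonzero along the formal solution. So Cramer's rule gives $\ddot x=\Phi(t,x,v,z)$, a quotient of analytic functions.

Differentiate the linear system with respect to $(x,v,z)$ and substitute the formal solution. We get
$$A\,\delta\Phi-V^T\Lambda\,\delta\lambda=B\,(\delta x,\delta v,\delta z),$$
$$V\delta\Phi=-2\Lambda^{-1}\frac{d(\Lambda V)}{dt}\,\delta v-\Lambda^{-1}\frac{d^2(\Lambda V)}{dt^2}\,\delta x,$$
where $B$ is a matrix over $\hat{\mathcal O}$. As a system for $(\delta\Phi,\Lambda\,\delta\lambda)$, this is invertible at $t=0$. Hence $t^2\Phi_x$, $t\Phi_v$ and $\Phi_z$ have no poles along the formal solution.

Lemma 2 now applies with $X=(x,v,z)$, $\Xi=(v,\Phi,q)$ and $S=\operatorname{diag}(tI,I,I)$. □

We can now prove the main result.

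**Theorem 1.** *Let $(x,z,\varphi)$ be a solution of (4) on a compact interval, in the sense of Definition 3, and suppose that $\varphi$ is semiconvex. Then $x$, $z$ and $\varphi$ are piecewise analytic.*

*Proof.* The hypotheses are preserved by translation and reversal of time. By compactness, it suffices to show that $x$, $z$ and $\varphi$ agree with convergent power series on some interval $[0,\varepsilon]$.

Let $P$ be the sum of $\hat x$. Then $\rho$ is *flat*, that is, $\rho=O(t^k)$ for every $k$. Discard the indices that are not active at arbitrarily small positive times. For every $k$, Lemma 3 shows that $\varphi$ is an element of $\mathcal O$ plus $O(t^k)$. Hence the remaining functions $f_j(t,P)$ all coincide. Take this function as $a$, so that $a_j=0$ in (8). By (S2), $\dot\psi=O(\rho)$.

Call $t$ *good* if the vectors $b_j$, $j\in K(t)$, are balanced over $\mathcal O$. Let $\mathcal B$ be the set of the other times.

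On $\mathcal B$, Lemma 1(b) shows that $b=\sum\alpha_jb_j$ satisfies $\|b\|\ge t^N$, for some fixed $N$. By (7), (8), (S2) and the boundedness of $\ddot r$,
$$\ddot\psi=b\cdot\ddot r+O(\rho)=b^TA_P^{-1}b+O(\rho)\ge\tfrac14t^{2N}\quad\text{on }\mathcal B .\tag{20}$$

Next let $K$ be balanced, with coefficients $\mu_j$. On $T_K$, (8) gives
$$\psi=\sum\mu_iR_i(t,r),\qquad b_j\cdot r=\sum\mu_iR_i(t,r)-R_j(t,r)\quad(j\in K).$$
Let $\Pi$ be the projector onto the span of the $b_j$, $j\in K$. By Lemma 1(a), on $T_K$ the vector $\Pi r$ equals a meromorphic matrix times an analytic function of $(t,r)$ that is $O(\|r\|^2)$.

Differentiate this twice by (S2). Flatness of $\rho$ absorbs the poles, and we get $\Pi\ddot r=O(\rho+t\|\ddot r\|)$. By (7), the same bound holds for $(I-\Pi)\ddot r$. Differentiating the formula for $\psi$ as well, we conclude that
$$\ddot r=O(\rho),\qquad\dot\psi=O(\rho^2),\qquad\ddot\psi=O(\rho^2)\qquad\text{at good times.}\tag{21}$$

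Put $m(t)=\int_{\mathcal B\cap[0,t]}\tau^{2N}d\tau$. By (S1), (20) and (21), for almost every $t$,
$$m(t)\le4\dot\psi(t)+C\rho(t)^2 .$$
Thus $m$ is flat, so good times have positive measure in $[\tau,2\tau]$ for all small $\tau$. Moreover $m(t)\le C\rho(t)^2$ at almost every good time.

Fix a small good time $t>0$ at which this inequality holds. For $0<\tau\le t$ there is such a time in $[\tau,\min(2\tau,t)]$. Therefore
$$m(\tau)\le C\rho(t)\rho(2\tau)\le C\rho(t)\tau^{2N+1}.$$
It follows that $\mathcal B\cap[\tau/2,\tau]$ has measure at most $C\tau\rho(t)$. Summing over $\tau=2^{-i}t$, we see that $\mathcal B\cap[0,t]$ has measure at most $Ct\rho(t)$. Since $\ddot r$ is bounded, (21) gives
$$\rho(t)\le\int_0^t\|\ddot r\|\,d\tau\le Ct\rho(t),$$
with $C$ independent of $t$. Choosing $t<1/C$, we get $\rho(t)=0$. So $x=P$, $z=Z$ and $\varphi=a$ on $[0,t]$. □

If $f$ is finite and convex and $x$ is $C^{1,1}$, then $\varphi=f\circ x$ is semiconvex. Indeed, for $v\in\partial f(x(t))$,
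$$\varphi(t+\tau)+\varphi(t-\tau)-2\varphi(t)\ge v\cdot\big(x(t+\tau)+x(t-\tau)-2x(t)\big)\ge-C\tau^2 .$$

**Corollary 1.** *Suppose that $f$ is convex and satisfies (1) with analytic $f_j$. If $u$ is continuous and piecewise analytic, then $p(u)$ and $G(u)$ are piecewise analytic functions of $t$. In particular, the set of active pieces changes only finitely often along $p(u)$.*

*Proof.* Consider a closed subinterval on which $u$ is analytic. Since $\partial f$ is locally bounded, (3) shows that $p$ is $C^{1,1}$ there. It solves (4) with $A=M_1$, $h=M_1\ddot u+M_0(x-u)$ and $\varphi=f\circ p$. Apply Theorem 1 and then (3). □

*Remark 1.* Pieces of class $C^\infty$ do not suffice. Let $f_1(x)=\sqrt{1+x^2}$ and $f=\max\{f_1,f_1+g\}$. Here $g$ is smooth, supported in $[-1,1]$, small in $C^2$, and changes sign infinitely often. Then $f$ is convex and globally Lipschitz, so $u-p(u)$ is bounded independently of $u$. For $u(t)=c(2t-1)$ with $c$ large, the path $p(u)$ crosses $[-1,1]$ and changes pieces infinitely often.

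*Remark 2.* The order of the equation matters. The optimality condition for $\int(|x|+\frac12\ddot x^2)\,dt$ is $x^{(4)}\in-\partial|x|$. This is the equation of the switching function in Fuller's problem [8], and it has solutions whose sign changes accumulate in finite time.

## 4. Conditions for finitely many junctions

Consider finitely many analytic constraints $g_i(t,x)\le0$ and a continuous feasible path $x$ on $[0,1]$. Let $C_i=\{t:g_i(t,x(t))=0\}$. The *junction points* are the boundary points of the sets $C_i$.

**Definition 4.** *The Mangasarian-Fromovitz constraint qualification (MFCQ) holds along $x$ if for each $t$ there is $d\in\Re^n$ such that $\nabla g_i(t,x(t))\cdot d<0$ for all $i$ with $t\in C_i$.*

In that case a partition of unity gives a smooth field $d(t)$ with
$$\nabla g_i(t,x(t))\cdot d(t)\le-1\quad\text{for }t\in C_i .\tag{22}$$
The following lemma is of a known type [9,10]. We include a short proof of the form we need.

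**Lemma 5.** *Let $x$ be a feasible Lipschitz path along which MFCQ holds, with $\dot x$ of locally bounded variation in $(0,1)$. Suppose that, as measures on $(0,1)$,*
$$\tilde A\,d\dot x=\tilde h\,dt+\sum\nabla g_i(t,x)\,d\mu_i .\tag{23}$$
*Here $\tilde A$ and $\tilde h$ are bounded Borel functions, $\tilde A$ is symmetric and uniformly positive definite, and $\mu_i\ge0$ is a locally finite measure concentrated on $C_i$. Then $x\in C^{1,1}[0,1]$, and $d\mu_i=\lambda_i\,dt$ with $\lambda_i$ bounded.*

*Proof.* Let $\gamma_i(t)=g_i(t,x(t))$. The measure $d\dot\gamma_i-\nabla g_i\cdot d\dot x$ has a bounded density. Points of $C_i$ maximize $\gamma_i$. So at such a point in $(0,1)$, either $\dot\gamma_i$ jumps downwards, or it is continuous and equal to zero. The nonatomic part of $d\dot\gamma_i$ vanishes on a level set of $\dot\gamma_i$ [3, Proposition 3.92]. Hence $\nabla g_i\cdot d\dot x\le C\,dt$ on $C_i$.

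Let $\tau$, $\zeta$ and $m_i$ be the densities of $dt$, $d\dot x$ and $d\mu_i$ with respect to $dt+|d\dot x|+\sum d\mu_i$. Put $\nu=\sum m_i\nabla g_i$. By (22), $\sum m_i\le C\|\nu\|$. By (23), $\zeta=\tilde A^{-1}\nu+O(\tau)$. Therefore, for some $c>0$,
$$c\|\nu\|^2-C\tau\|\nu\|\le\nu\cdot\zeta\le C\tau\sum m_i\le C'\tau\|\nu\| .$$
So $\nu$, $m_i$ and $\zeta$ are $O(\tau)$, uniformly on $(0,1)$. □

We first treat the problem
$$\min\int_0^1\big(L(t,x,\dot x)+f(x)\big)\,dt\quad\text{subject to }g_i(t,x(t))\le0,\quad x(0),\ x(1)\text{ given.}\tag{24}$$

**Theorem 2.** *Suppose that $L(t,x,v)$ and the $g_i$ are analytic, for $(t,x)$ in an open set and all $v\in\Re^n$, and that $L_{vv}$ is positive definite. Suppose that $f$ is convex and satisfies (1) with analytic $f_j$. Let $x$ be a Lipschitz local minimizer of (24) in the $W^{1,\infty}$ topology, along which MFCQ holds. Then $x$ is $C^{1,1}$ and piecewise analytic. In particular it has finitely many junction points.*

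*Proof.* The directional derivative of the objective at $x$ is the sublinear functional
$$\mathcal J(\delta)=\int_0^1\big(L_x\cdot\delta+L_v\cdot\dot\delta+f'(x;\delta)\big)\,dt .$$
Put $\theta(t)=t(1-t)$. For smooth $\delta$ with compact support in $(0,1)$, let $m(\delta)$ be the least $m\ge0$ such that $\nabla g_i\cdot\delta\le m\theta$ on every $C_i$.

For $m>m(\delta)$ and small $\varepsilon>0$, the path $x+\varepsilon(\delta+m\theta d)$ is feasible. On the support of $\delta$, this holds because the variation strictly decreases all active constraints. Elsewhere it holds because $x+\sigma d$ satisfies the inequalities for all small $\sigma\ge0$. Hence
$$\mathcal J(\delta)+\mathcal J(\theta d)\,m(\delta)\ge0,\qquad\mathcal J(\theta d)\ge0 .$$

The Hahn-Banach and Riesz theorems now give a measurable $\xi(t)\in\partial f(x(t))$ and measures $\mu_i\ge0$ on $C_i\cap(0,1)$, with $\theta\mu_i$ finite, such that
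$$dL_v=(L_x+\xi)\,dt+\sum\nabla g_i\,d\mu_i\quad\text{on }(0,1).$$
The map $v\mapsto L_v$ is strongly monotone on bounded sets, so $\dot x$ has locally bounded variation. The chain rule [3, Theorem 3.96] gives (23), where $\tilde A(t)$ is the average of $L_{vv}$ over the segment from $\dot x(t-)$ to $\dot x(t+)$.

By Lemma 5, $x$ is $C^{1,1}$ and
$$L_{vv}\ddot x=L_x-L_{vt}-L_{vx}\dot x+\xi+\sum\lambda_i\nabla g_i,$$
where $\lambda_i\ge0$, $\lambda_ig_i=0$, and $\sum\lambda_i\le\bar\lambda$ for a constant $\bar\lambda>0$. This is a system (4) whose pieces are the functions $f_j$ and $f_j+\bar\lambda g_i$, with $\varphi=f\circ x$. Theorem 1 applies. □

**Corollary 2.** *In an analytic Riemannian manifold, let a set $S$ be defined by finitely many analytic inequalities $g_i\le0$. Let $x:[0,1]\to S$ have constant speed and be locally shortest in $S$, and suppose that MFCQ holds along $x$. Then $x$ is piecewise analytic. Its contact times with each set $\{g_i=0\}$ form finitely many points and intervals.*

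*Proof.* Short subarcs lie in charts and minimize the Riemannian energy among paths in $S$. Apply Theorem 2 with $f=0$. □

MFCQ cannot simply be omitted from the analyticity statement. The set $S=\{x_2^2=x_1^3\}$ is defined by two inequalities, and its arclength parametrization from the origin is not analytic there.

Finally, consider a control system $\dot y=\Gamma(t,y,u)$ with unconstrained control $u$, running cost $\ell(t,y,u)$ and state constraints $g_i(t,y)\le0$. Put $H=\ell+\pi\cdot\Gamma$. An *extremal* consists of a feasible pair $(y,u)$, an adjoint $\pi$ of bounded variation, and finite measures $\mu_i\ge0$ concentrated on the contact sets, such that
$$H_u=0\ \text{ a.e.},\qquad-d\pi=H_y\,dt+\sum\nabla_yg_i\,d\mu_i\ \text{ on }(0,1).\tag{25}$$

**Theorem 3.** *Suppose that $\Gamma$, $\ell$ and the $g_i$ are analytic. Consider an extremal for which $u$ is continuous on $[0,1]$ and $H_{uu}$ is uniformly positive definite. Suppose that at each $t\in[0,1]$ the vectors $\Gamma_u^T\nabla_yg_i$ of the active constraints are linearly independent. Then $y$, $u$ and $\pi$ are piecewise analytic, and there are finitely many junction points.*

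*Proof.* By (25) and the continuity of $u$, a jump of $\pi$ in $(0,1)$ lies in the kernel of $\Gamma_u^T$. It is also a combination of active gradients, so it is zero. Thus $\pi$ extends continuously to $[0,1]$.

We work near a fixed $t_0\in[0,1]$. The implicit function theorem, applied to $H_u=0$, expresses $u$ as an analytic function of $(t,y,\pi)$. If no constraint is active at $t_0$, then $(y,\pi)$ solves an analytic differential equation.

Otherwise let $g$ be the vector of constraints active at $t_0$, and put $x=g(t,y)$. Then $\dot x=X(t,y,\pi)$, where $X=g_t+g_y\Gamma$. The matrix
$$Q:=-X_\pi g_y^T=g_y\Gamma_uH_{uu}^{-1}\Gamma_u^Tg_y^T$$
is positive definite. By (25),
$$Q^{-1}d\dot x=Q^{-1}(X_t+X_y\Gamma-X_\pi H_y)\,dt+d\mu .$$
Lemma 5, with the constraints $x_i\le0$, shows that $x$ is $C^{1,1}$ and that $d\mu=\lambda\,dt$ with $\sum\lambda_i\le\bar\lambda$.

Let the columns of $N(t,y)$ be an analytic basis of the kernel of $g_y$, and put $z=(y,N^T\pi)$. Since $N^Tg_y^T=0$, the derivative $\dot z$ is an analytic function of $(t,y,\pi)$.

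The map $(y,\pi)\mapsto(X,z)$ has an invertible derivative. Indeed, a vector in its kernel has $\delta y=0$ and $\delta\pi=g_y^T\sigma$ with $Q\sigma=0$. So $(y,\pi)$ is locally an analytic function of $(t,\dot x,z)$.

We have therefore obtained a system (4) with the pieces $0$ and $\bar\lambda x_i$, and with $\varphi=0$. Theorem 1 and compactness complete the proof. □

## 5. Conclusions

For a finite convex function with analytic pieces, the proximal mapping in the $H^1$ metric preserves continuous piecewise analytic paths, without any constraint qualification. Under the hypotheses of Theorems 2 and 3, the finite junction structure on which shooting methods rely follows from analyticity of the data.

Our results concern one solution at a time. They give no bound on the number of arcs, and they do not assert that $G$ is piecewise smooth as a function of $u$. We do not know whether the number of arcs is locally bounded in analytic families, or whether semiconvexity of $\varphi$ can be removed from Theorem 1.
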